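\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{a4wide}

\title{A Phase Transition for the Hybrid Steepest Descent Method\\ with Affine Firmly Nonexpansive Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\vip}{\operatorname{VIP}}
\newcommand{\fix}{\operatorname{Fix}}
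\newcommand{\ran}{\operatorname{ran}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
We determine how the complexity of the Hybrid Steepest Descent Method depends on the order in which the constraints are visited. We consider $N$ affine firmly nonexpansive mappings on a Hilbert space with a common fixed point, an arbitrary strict contraction, and step sizes $1/(n+1)$. After time $n$, every mapping has to be used within $Nm(n)$ steps, where $m$ is nondecreasing. If $m(n)=o(n)$, the method converges strongly with a uniform rate of metastability. Such a rate can be chosen primitive recursive in the accuracy, the counterfunction and $N$ if and only if $m(n)=O(\sqrt n)$. For $m(n)\approx n^\theta$ and a fixed small accuracy, the worst-case waiting time for a stable interval $[n;4n]$ with $n\ge k$ has three phases. It is polynomial in $N$ and $k$ for $\theta<1/2$, and elementary but not polynomial for $\theta=1/2$. For $1/2<\theta<1$ and $N\ge3$ it lies at level $\lceil N/2\rceil$ of the Ackermann hierarchy. The lower bounds hold already for Halpern's iteration with matrices.
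\end{abstract}

\section{Introduction}

Let $S$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\F:H\to H$. The \emph{Variational Inequality Problem} asks for a point $u^*$ with
\begin{equation*}
 u^*\in S\quad\text{and}\quad\langle v-u^*,\F u^*\rangle\ge0\text{ for all }v\in S.\tag{$\vip(\F,S)$}
\end{equation*}
If $\F$ is the gradient of a convex function, the solutions are its minimizers on $S$. If $\F$ is Lipschitzian and strongly monotone, we can multiply it by a small positive constant so that $\G:=\Id-\F$ becomes a strict contraction. There is then exactly one solution.

Often $S$ is only given as the set of common fixed points of mappings $T_1,\ldots,T_N$. The Hybrid Steepest Descent Method (HSDM) evaluates one of them in each step:
\begin{equation}\label{eq:hsdm}
 u_n:=(1-\lambda_n)T_{i_n}u_{n-1}+\lambda_n\G(T_{i_n}u_{n-1}),\qquad n\ge1.
\end{equation}
The sequence $(i_n)$ is called the \emph{control}. For constant $\G$ this is Halpern's iteration, which was studied for finite families by Bauschke \cite{Bauschke}.

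\begin{theorem}[Yamada \cite{Yamada}]\label{thm:yamada}
Let $\G$ be a strict contraction and let $T_1,\ldots,T_N$ be nonexpansive. Suppose that $S:=\bigcap_i\fix(T_i)$ is nonempty and equals the fixed point set of every cyclic shift of $T_N\cdots T_1$. If $i_n\equiv n\pmod N$ and $(\lambda_n)\subset(0,1]$ satisfies $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\sum|\lambda_{n+N}-\lambda_n|<\infty$, then $(u_n)$ converges strongly to the solution of $\vip(\F,S)$.
\end{theorem}

K\"ornlein \cite{Koernlein}, building on Kohlenbach \cite{Kohlenbach11}, obtained a rate of metastability for this theorem from moduli for its hypotheses. Further rates for Bauschke's theorem and for viscosity methods are given in \cite{FLP,KohlenbachPinto}. All of these bounds are primitive recursive in their data. This is typical of proof mining in nonlinear analysis, and is part of what Kohlenbach \cite{Tame} calls its proof-theoretic tameness. Stronger forms of recursion have occasionally been used, as in \cite{KohlenbachSipos}, without being shown to be necessary.

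We show that the tameness of the HSDM depends on the control, and we find the exact point at which it ends. Throughout, $\lambda_n:=1/(n+1)$, and the $T_i$ have a common fixed point and are \emph{affine and firmly nonexpansive}, the latter meaning that
\[
 \|T_ix-T_iy\|^2+\|(x-T_ix)-(y-T_iy)\|^2\le\|x-y\|^2 .
\]
Examples are projections onto closed affine subspaces, resolvents of linear maximal monotone operators, and Douglas--Rachford operators of pairs of subspaces. The contraction $\G$ may be nonlinear.

\begin{definition}
Let $m:\NN\to\NN^*$ be nondecreasing. A control has \emph{delay} $m$ if, for every $n\ge0$, each of the indices $1,\ldots,N$ occurs among $i_{n+1},\ldots,i_{n+Nm(n)}$.
\end{definition}

The cyclic control has delay $1$. We prove that strong convergence, with a uniform rate of metastability, persists whenever $m(n)=o(n)$ (Theorem \ref{thm:general}). A primitive recursive rate that covers all $N$, however, exists if and only if $m(n)=O(\sqrt n)$ (Theorem \ref{thm:threshold}). For delays $n^\theta$ with $1/2<\theta<1$, every two additional mappings raise the complexity by exactly one level of the Ackermann hierarchy (Theorem \ref{thm:phases}).

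\section{Relation to Random Products of Contractions}

For $\lambda_n=0$, the iteration \eqref{eq:hsdm} reduces to a product of the $T_i$. Amemiya and And\^o \cite{AA} proved that such products converge weakly, in any order, for a class of linear contractions that contains the firmly nonexpansive ones. For orthogonal projections the convergence is strong if the delay is bounded \cite{Sakai}, but not in general \cite{Paszkiewicz,KM}. The HSDM with bounded delay has been treated for much larger classes of mappings under regularity assumptions; see \cite{GRZ} and the references there.

We borrow two ideas from the work on products. Lemma \ref{lem:words} is a finitary form of the induction on the number of operators in \cite{AA}, arranged so that two operators are removed at a time. Our lower bounds, like the examples in \cite{Paszkiewicz,KM}, move a vector through many small rotations at little cost in norm. Those examples pass through ever new directions. Ours have to move the same direction again and again, which the convergence theorem permits only finitely often. The pigeonhole arguments on spectral intervals are of the energy increment type familiar from \cite{AGT}. Thresholds between primitive recursive and Ackermannian growth are known in logic and combinatorics from the work of Weiermann and his coauthors, see e.g.\ \cite{OW}.

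\section{Primitive recursive versus Ackermannian rates of metastability}

Fix $\tau\in[0,1)$ and let $\G$ be a $\tau$-contraction. If $p$ is a common fixed point of the $T_i$ and $d>0$ satisfies $d\ge\max\{\|u_0-p\|,\|\G p-p\|/(1-\tau)\}$, then the closed ball of radius $d$ around $p$ is invariant under all mappings involved. After translating, scaling, and replacing the accuracy $\eps$ by $\eps/d$, we may therefore assume:
\begin{equation}\label{eq:normal}
 \text{the $T_i$ are linear, $\|u_0\|\le1$, and $\G$ maps the closed unit ball into itself.}
\end{equation}
An \emph{instance} consists of $H$, mappings $T_1,\ldots,T_N,\G$ and a point $u_0$ as in \eqref{eq:normal}, and a control. All iterates then lie in the unit ball. A \emph{Halpern instance} is one in which $H$ is finite-dimensional and $\G$ is constant with value $u_0$.

Computable rates of convergence are not available for methods of this kind in general \cite{Neumann}. One asks instead for a \emph{rate of metastability} for a class of instances. This is a functional $\Phi$ such that every instance in the class with $N$ mappings satisfies
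\[
 \forall\eps\in(0,1]\ \forall g:\NN\to\NN\ \exists n\le\Phi(\eps,g,N)\ \forall i,j\in[n;n+g(n)]\ \big(\|u_i-u_j\|\le\eps\big).
\]
Here $[a;b]$ is the set of integers from $a$ to $b$. We call such an interval \emph{$\eps$-stable}. We call $\Phi$ \emph{primitive recursive} if $(e,g,N)\mapsto\Phi(1/e,g,N)$ is primitive recursive in the sense of Kleene, i.e.\ built from $g$ and the initial functions by composition and primitive recursion on numbers.

\begin{theorem}\label{thm:threshold}
For every nondecreasing $m:\NN\to\NN^*$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
 \item $m(n)=O(\sqrt n)$.
 \item The instances with delay $m$ have a primitive recursive rate of metastability.
 \item The Halpern instances with delay $m$ have a rate of metastability that is primitive recursive relative to some fixed function $\NN\to\NN$.
\end{enumerate}
\end{theorem}

For power delays the transition can be seen with linear counterfunctions. Write $f^{(k)}$ for the $k$-th iterate of $f$, and define the Ackermann hierarchy by
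\[
 F_1(x):=2x,\qquad F_{j+1}(x):=F_j^{(x)}(x).
\]
Thus $F_2(x)=x2^x$, and $F_3$ has tower growth. Fix $\eps\in(0,1/10]$. Let $R_\theta(N,k)$ be the least $R\in\NN$ such that every instance with $N$ mappings and delay $\lceil(n+1)^\theta\rceil$ has an $\eps$-stable interval $[n;4n]$ with $k\le n\le R$. If there is no such $R$, put $R_\theta(N,k):=\infty$.

\begin{theorem}\label{thm:phases}
Let $k\ge2$. The constants $c,C>0$ below depend only on $\eps,\tau,\theta$, and in (iii) also on $N$.
\begin{enumerate}[label=(\roman*)]
 \item If $0\le\theta<1/2$, then $R_\theta(N,k)\le(Nk)^C$.
 \item $R_{1/2}(N,k)\le F_2^{(C)}(N+k)$, and $R_{1/2}(5,k)\ge2^{k^{1/5}}$ for all large $k$.
 \item If $1/2<\theta<1$ and $N\ge3$, then for all large $k$
 \[
  F_{\lceil N/2\rceil}(\lfloor k^c\rfloor)\le R_\theta(N,k)\le F^{(C)}_{\lceil N/2\rceil}(k).
 \]
 \item $R_1(2,k)=\infty$.
\end{enumerate}
\end{theorem}

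For $1/2<\theta<1$, the function $R_\theta$ is therefore finite but has no primitive recursive bound. In particular, it is not bounded by any provably recursive function of $\Sigma^0_1$-induction or of $\mathrm{WKL}_0$ (see \cite[Chapter IX]{Simpson}). The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}.

\section{Approximate Solutions to the VIP}

In this section we reduce metastability to a statement about products of the $T_i$. A linear mapping $T$ is firmly nonexpansive if and only if $\|2T-\Id\|\le1$. Hence $\Id-T_i$ and $\Id-T_i^*$ are firmly nonexpansive too.

\begin{notation}
A \emph{word} $W$ is a finite sequence $j_1,\ldots,j_r$ of indices. We write $|W|:=r$ and $Wx:=T_{j_r}\cdots T_{j_1}x$. The word is \emph{complete} if all indices occur in it. The \emph{orbit} of $x$ is given by $x_0:=x$ and $x_t:=T_{j_t}x_{t-1}$, and its \emph{length} is $\sum_t\|x_t-x_{t-1}\|$. We put
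\[
 D_W(x):=(\|x\|^2-\|Wx\|^2)^{1/2}.
\]
For a set $I$ of indices and $B\ge1$, let $P_I(B)$ be the spectral projection of
\[
 A_I:=\sum_{i\in I}(\Id-T_i)^*(\Id-T_i)
\]
for the interval $[0,B^{-2}]$. We omit $I$ when it is the set of all indices.
\end{notation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
 \item $\sum_t\|x_t-x_{t-1}\|^2\le D_W(x)^2$, so the orbit has length at most $|W|^{1/2}D_W(x)$.
 \item If $j_t=i$, then $\|y-T_iy\|\le\|x_t-x_{t-1}\|$ for $y\in\{x_{t-1},x_t\}$, and $\|y-T_iy\|$ is at most the length of the orbit for $y\in\{x,Wx\}$.
 \item $\|x-P_I(B)x\|\le B\sqrt N\max_{i\in I}\|x-T_ix\|$.
 \item $f-P_I(B)f=\sum_{i\in I}(\Id-T_i)^*g_i$ for some $g_i$ with $\|g_i\|\le B\|f\|$.
 \item Let $v\in\ran P_I(B)$. Then $\|v-T_iv\|\le\|v\|/B$ for $i\in I$. If $W$ only uses indices from $I$ and $\|x\|\le1$, then $|\langle v,x-Wx\rangle|\le|W|\,\|v\|/\sqrt B$.
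\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by summing the inequalities that define firm nonexpansiveness. For (ii), note that $x_t-T_ix_t=T_i(x_{t-1}-x_t)$ and $\|\Id-T_i\|\le1$. Part (iii) follows from $\|x-P_I(B)x\|^2\le B^2\langle A_Ix,x\rangle$. For (iv), write $f-P_I(B)f=A_Iy$ with $\|y\|\le B^2\|f\|$ and put $g_i:=y-T_iy$. Then $\sum_i\|g_i\|^2=\langle A_Iy,y\rangle\le B^2\|f\|^2$. The first claim of (v) follows from $\langle A_Iv,v\rangle\le\|v\|^2/B^2$. It gives
\[
 \|v-T_i^*v\|^2\le\langle v,v-T_i^*v\rangle=\langle v-T_iv,v\rangle\le\|v\|^2/B,
\]
and the second claim follows by summing over the steps of the orbit.
\end{proof}

Now fix $\eps\in(0,1]$ and a nondecreasing function $\Gamma:\NN\to\NN$ with $\Gamma(n)\ge n$. For a counterfunction $g$ one takes $\Gamma(n):=\max_{l\le n}(l+g(l))$. Put
\[
 \eta:=1-\tau,\qquad\rho:=2\lceil8/\eps\rceil^{2\lceil1/\eta\rceil},\qquad\kappa:=5\rho^3,\qquad J:=3^{\kappa^3}.
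\]
Then $8(2/\rho)^\eta\le\eps^2/8$ and $\kappa\ge48/(\eta\eps^2)$. We do not try to optimize the dependence on $\eps$ and $\tau$.

\begin{lemma}\label{lem:galerkin}
Let $1\le B_0\le\cdots\le B_{J-1}$, and let $v_j$ be the fixed point of the contraction $P(B_j)\G$ of the unit ball. Then $\|v_i-v_j\|\le1/(2\kappa)$ for some $i<j<J$.
\end{lemma}

\begin{proof}
We have $P(B_i)\F v_i=0$, and $v_j\in\ran P(B_i)$ for $i\le j$. Thus $\langle\F v_i,v_j\rangle=0$ for $i\le j$, and for $i<j$
\[
 \eta\|v_i-v_j\|^2\le\langle\F v_i-\F v_j,v_i-v_j\rangle=-\langle\F v_j,v_i\rangle.
\]
Hilbert's inequality \cite{HLP} states that $|\sum_{i\ne j}\alpha_i\beta_j/(j-i)|\le\pi\|\alpha\|_2\|\beta\|_2$. It extends to inner products of vectors by expansion in an orthonormal basis. Since $\|\F v_j\|\le2$, we obtain
\[
 \eta\sum_{i<j}\frac{\|v_i-v_j\|^2}{j-i}\le2\pi J,\qquad\text{whereas}\qquad\sum_{i<j}\frac1{j-i}\ge J(\log J-1).
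\]
If the claim failed, then $\log J\le1+8\pi\kappa^2/\eta<\kappa^3$, contrary to the choice of $J$.
\end{proof}

\begin{definition}
A point $x$ with $\|x\|\le1$ is \emph{$n$-regular} if there is a complete word $W$ with
\[
 |W|=Nm(n)\quad\text{and}\quad D_W(x)^2\le\kappa Nm(n)/n.
\]
A function $\Theta:\NN\to\NN$ is a \emph{window bound from $B_*$ on} if the following holds for all integers $B\ge B_*$. For each $f$ with $\|f\|\le2$ and $P(B)f=0$ there is an $n_0\in[B;\Theta(B)]$ such that
\[
 |\langle f,x\rangle|\le1/\kappa\quad\text{for all }n\in[n_0;\Gamma(n_0)]\text{ and all $n$-regular }x.
\]
\end{definition}

By Lemma \ref{lem:basic}(i), the orbit of an $n$-regular point under its word has length at most
\begin{equation}\label{eq:length}
 \sqrt\kappa\,Nm(n)/\sqrt n.
\end{equation}
This quantity is the source of the threshold.

\begin{proposition}\label{prop:reduction}
Consider an instance with delay $m$ and a window bound $\Theta$ from $B_*$ on. Define $\widehat\Theta(B):=\kappa\Gamma(\Theta(B))$. For every integer $B_0\ge\max\{B_*,\kappa\}$ there is an $n_0\in[B_0;\widehat\Theta^{(J)}(B_0)]$ such that $[n_0;\Gamma(n_0)]$ is $\eps$-stable and $\|P_S\F u_{n_0}\|\le2\eps$. Here $P_S$ is the orthogonal projection onto $S=\bigcap_i\fix(T_i)$.
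\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:galerkin} to $B_j:=\widehat\Theta^{(j)}(B_0)$ to get $i<j$. Put $f:=\F v_i$ and $v:=v_j$. Then $\|f\|\le2$, $P(B_i)f=0$, $\langle f,v\rangle=0$ and $\|\F v-f\|\le1/\kappa$. Let $n_0\in[B_i;\Theta(B_i)]$ be given by the window bound, and let $n\in[n_0;\Gamma(n_0)]$. It suffices to show that $\|u_n-v\|\le\eps/2$. This gives stability, and the last claim follows because $P_Sf=0$ and $\F$ is $2$-Lipschitzian.

We first show that most iterates shortly before time $n$ are $n$-regular. Let $n':=\lfloor n/\rho\rfloor$ and $\mu:=Nm(n)$. For $n'<k\le n$, the word $W_k:=(i_{k+1},\ldots,i_{k+\mu})$ is complete. Since $\|u_l-T_{i_l}u_{l-1}\|\le2\lambda_l$, we have $\|u_{k+\mu}-W_ku_k\|\le2\mu\rho/n$. Therefore
\[
 \sum_{k=n'+1}^nD_{W_k}(u_k)^2\le\sum_{k=n'+1}^n\Big(\|u_k\|^2-\|u_{k+\mu}\|^2+\frac{4\mu\rho}n\Big)\le5\rho\mu.
\]
As $\kappa=5\rho^3$, at most $n/\rho^2$ of these $u_k$ fail to be $n$-regular.

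Next let $e_k:=\|u_k-v\|^2$ and $y:=T_{i_k}u_{k-1}$. We have
\[
 u_k-v=\big[(1-\lambda_k)(y-v)+\lambda_k(\G y-\G v)\big]-\lambda_k\F v.
\]
Since $B_j\ge\kappa n$, Lemma \ref{lem:basic}(v) gives $\|y-v\|^2\le e_{k-1}+4/(\kappa n)$. Using the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, we find
\begin{align*}
 e_k&\le(1-\eta\lambda_k)\|y-v\|^2+2\lambda_k|\langle\F v,u_k-v\rangle|\\
 &\le(1-\eta\lambda_k)e_{k-1}+\frac4{\kappa n}+2\lambda_k\Big(|\langle f,u_k\rangle|+\frac2\kappa\Big).
\end{align*}
Here $|\langle f,u_k\rangle|$ is at most $1/\kappa$ if $u_k$ is $n$-regular, and at most $2$ otherwise. We iterate from $n'$ to $n$, using $e_{n'}\le4$, $\lambda_k\le\rho/n$ and
\[
 \prod_{k=n'+1}^n(1-\eta\lambda_k)\le\Big(\frac{n'+2}{n+2}\Big)^\eta\le\Big(\frac2\rho\Big)^\eta,\qquad
 \sum_{k=n'+1}^n\eta\lambda_k\prod_{l=k+1}^n(1-\eta\lambda_l)\le1.
\]
This yields
\[
 e_n\le4\Big(\frac2\rho\Big)^\eta+\frac4\kappa+\frac6{\eta\kappa}+\frac4\rho\le8\Big(\frac2\rho\Big)^\eta+\frac6{\eta\kappa}\le\frac{\eps^2}4.\qedhere
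\]
\end{proof}

\section{Estimating Long Products}

We now prove two lemmas from which window bounds will be obtained. The first holds for orbits of any length and needs nested iterations. Given a nondecreasing $\Lambda:\NN\to\NN$ with $\Lambda(M)\ge M$, define $\Psi_0(b,B):=B$ and, for $j\ge1$,
\begin{equation}\label{eq:psi}
 \psi_j(B):=\Big(20B\,\Lambda\big(\Psi_{j-1}(60N^3B^2,60N^3B^2)\big)\Big)^2,\qquad
 \Psi_j(b,B):=\psi_j^{(800Nb^2)}(B).
\end{equation}

\begin{lemma}\label{lem:words}
Let $0\le n\le\min\{2j,N\}$, and let $T_1,\ldots,T_n$ be linear firmly nonexpansive mappings on any Hilbert space. Let $1\le b\le B$ be integers and $\|f\|\le b$. Then there is an $M\in[B;\Psi_j(b,B)]$ such that, whenever $\|x\|\le1$ and $|W|\le\Lambda(M)$,
\begin{enumerate}[label=(\roman*)]
 \item $|\langle f,x-Wx\rangle|\le1+MD_W(x)$;
 \item $|\langle f,x\rangle|\le1+MD_W(x)$, provided that $W$ is complete and $P(B)f=0$.
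\end{enumerate}
Completeness and $P(B)$ refer to the indices $1,\ldots,n$.
\end{lemma}

\begin{proof}
We use induction on $j$. For $n=0$ the only word is empty and $P(B)=\Id$, so $M:=B$ works. Let $n\ge1$ and put $n^-:=\max\{n-2,0\}$.

\emph{Choice of $M$.} Let $B_l:=\psi_j^{(l)}(B)$. There are at most $2N$ index sets $I$ with $|I|\ge n-1$. For each of them, the vectors $(P_I(B_l)-P_I(B_{l+1}))f$ are mutually orthogonal components of $f$. Hence there is an $l<800Nb^2$ such that, for all these $I$,
\[
 f=v_I+r_I+h_I,\qquad v_I:=P_I(B_{l+1})f,\qquad h_I:=f-P_I(B_l)f,\qquad\|r_I\|\le\tfrac1{20}.
\]
By Lemma \ref{lem:basic}(iv), $h_I=\sum_{i\in I}\varphi_{I,i}$ with $\varphi_{I,i}=(\Id-T_i)^*g_{I,i}$ and $\|g_{I,i}\|\le B_l^2$.

Consider all pairs $(\varphi,I')$, where $\varphi$ is $f$ or one of the $\varphi_{I,i}$, and $I'$ is a set of $n^-$ indices. There are at most $2N^4$ pairs. For each pair take a copy of the space with the mappings $T_i$, $i\in I'$, renumbered from $1$ to $n^-$. The direct sum of the copies carries $n^-$ firmly nonexpansive mappings and the vector $\bigoplus40N\varphi$, whose norm is at most $b':=60N^3B_l^2$. The induction hypothesis provides an $M\in[b';\Psi_{j-1}(b',b')]$ for these data. Note that $B\le M\le B_{l+1}\le\Psi_j(b,B)$.

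\emph{Three estimates.} Let $x_0,\ldots,x_r$ be the orbit of $x$ under $W$, and put $E:=(1+MD_W(x))/20$. Apply (i) of the induction hypothesis to vectors lying in a single copy. For each $\varphi$ as above it gives
\begin{equation}\label{eq:few}
 |\langle\varphi,x_t-x_{t'}\rangle|\le E/(2N)\quad\text{if at most $n^-$ indices are used between $x_t$ and $x_{t'}$.}
\end{equation}
By Lemma \ref{lem:basic}(v) and the definition of $B_{l+1}$,
\begin{equation}\label{eq:low}
 |\langle v_I,x_t-x_{t'}\rangle|\le\tfrac1{20}\le E\quad\text{if only indices from $I$ are used between $x_t$ and $x_{t'}$.}
\end{equation}
Call an index $i$ \emph{near} $t$ if some step with index $i$ has an endpoint $x_{t'}$ such that at most $n^-$ indices are used between $x_t$ and $x_{t'}$. In that case Lemma \ref{lem:basic}(i) and (ii) give $|\langle\varphi_{I,i},x_{t'}\rangle|\le B_l^2D_W(x)\le E/(2N)$. So $|\langle\varphi_{I,i},x_t\rangle|\le E/N$ by \eqref{eq:few}. Summing over $i\in I$ and adding $r_I$, we get
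\begin{equation}\label{eq:near}
 |\langle f-v_I,x_t\rangle|\le2E\quad\text{if all indices in $I$ are near $t$.}
\end{equation}

\emph{Incomplete subwords.} Suppose that the set $I$ of indices used between $x_t$ and $x_{t'}$ has exactly $n-1$ elements. Looking at first and last occurrences, we see that each of them is near both $t$ and $t'$. So $|\langle f,x_t-x_{t'}\rangle|\le5E$ by \eqref{eq:low} and \eqref{eq:near}. For smaller $I$ the same bound follows from \eqref{eq:few}. In particular, (i) holds if $W$ is incomplete.

\emph{Complete words.} Let the longest incomplete prefix of $W$ end at $x_t$. It uses exactly $n-1$ indices, and the next step uses the remaining one. Thus all indices are near $t$. In the same way all indices are near $t'$, where $x_{t'}$ is the start of the longest incomplete suffix. Use \eqref{eq:low} and \eqref{eq:near} with $I=\{1,\ldots,n\}$ for the pair $x_t,x_{t'}$, and the previous paragraph for the prefix and the suffix. This gives $|\langle f,x_0-x_r\rangle|\le15E$, which proves (i). If $P(B)f=0$, then $v_I=0$, so $|\langle f,x_0\rangle|\le5E+2E$. This proves (ii).
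\end{proof}

For orbits of bounded length the nesting can be avoided. Define the \emph{cost} of a segment of an orbit, running from $y$ to $y'$ and using the set of indices $I$, as
\[
 \max_{i\in I}\|y-T_iy\|+\max_{i\in I}\|y'-T_iy'\|.
\]

\begin{lemma}\label{lem:cut}
Let $L\ge1\ge\omega>0$. Suppose that an orbit uses at most $n$ indices, has length at most $L$, and has steps of norm at most $(\omega/20L)^{2^n}$. Then it can be cut into consecutive segments of total cost at most $\omega$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being empty. From left to right, cut the orbit into minimal pieces that contain all the indices it uses. A remainder with fewer indices may be left at the end. Call a minimal piece short if its length is at most $\omega/4$. If there are short pieces, merge everything from the first to the last of them into one segment. By Lemma \ref{lem:basic}(ii), this segment costs at most $\omega/2$.

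At most $4L/\omega+1\le5L/\omega$ pieces are left, counting the remainder. Each consists of an orbit with at most $n-1$ indices followed by at most one step. Put $\omega':=\omega^2/20L$, so that $\omega'/20L=(\omega/20L)^2$. By induction, the first part can be cut at cost at most $\omega'$. The single step costs at most $2(\omega/20L)^2\le\omega'$. The total is at most $\omega/2+10L\omega'/\omega=\omega$.
\end{proof}

\section{Strong Convergence Results}\label{sec:upper}

The numbers $\kappa,J$ and the functions $\Gamma,\widehat\Theta$ are as in Proposition \ref{prop:reduction}.

\begin{theorem}\label{thm:general}
Suppose that $m(n)=o(n)$. Let $\chi:\NN\to\NN$ be nondecreasing with $\chi(c)\ge c$ and $c\,m(n)\le n$ for all $n\ge\chi(c)$. Then, for every instance with delay $m$, the sequence $(u_n)$ converges strongly to the solution of $\vip(\F,S)$. A rate of metastability is $\widehat\Theta^{(J)}(4\kappa)$, where
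\[
 \Theta(B):=\chi\big(\kappa N\,\Psi_{\lceil N/2\rceil}(4\kappa,B)^2\big),
\]
and $\Psi_j$ is defined by \eqref{eq:psi} with $\Lambda(M):=\Gamma(\chi(\kappa NM^2))$.
\end{theorem}

\begin{proof}
We show that $\Theta$ is a window bound from $4\kappa$ on. Let $\|f\|\le2$ and $P(B)f=0$. Apply Lemma \ref{lem:words} to $2\kappa f$ with $b=4\kappa$, and put $n_0:=\chi(\kappa NM^2)\in[B;\Theta(B)]$. Let $n\in[n_0;\Gamma(n_0)]$, and let $x$ be $n$-regular with word $W$. Then $|W|\le n\le\Lambda(M)$ and $D_W(x)\le1/M$. Part (ii) of the lemma gives $2\kappa|\langle f,x\rangle|\le2$, as required.

Proposition \ref{prop:reduction} now yields the rate. In particular $(u_n)$ is Cauchy, with limit $u^*$, say. Every index is used infinitely often and $\|u_n-T_{i_n}u_{n-1}\|\to0$, so $u^*\in S$. As $B_0$ and $\eps$ are arbitrary in the proposition, $P_S\F u^*=0$. Since $S$ is a subspace, this is the variational inequality.
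\end{proof}

\begin{theorem}\label{thm:critical}
Suppose that $m(n)\le K\sqrt n$ for all $n\ge1$, where $K\in\NN^*$. Then the instances with delay $m$ have the rate of metastability $\widehat\Theta^{(J)}(B_*)$, where
\[
 B_*:=20\kappa K4^N,\qquad\Theta(B):=\psi^{(B^7)}(B),\qquad\psi(C):=\Gamma\big(C^{21\cdot2^N}\big)^4.
\]
\end{theorem}

\begin{proof}
We show that $\Theta$ is a window bound from $B_*$ on. Let $B\ge B_*$, $\|f\|\le2$ and $P(B)f=0$. Put $L:=\kappa NK$, so that $20L\le B$. By Lemma \ref{lem:basic}(iv), $f=\sum_i\varphi_i$ with $\varphi_i=(\Id-T_i)^*g_i$ and $\|\varphi_i\|\le\|g_i\|\le2B$. Let $C_l:=\psi^{(l)}(B)$. Summing over all $l$, all $i$ and all index sets $I$, we have
\[
 \sum\|(P_I(C_l)-P_I(C_{l+1}))\varphi_i\|^2\le4N2^NB^2\le B^3.
\]
So there is an $l<B^7$ for which all these norms are at most $B^{-2}$. Put $C:=C_l$ and $n_0:=C^{21\cdot2^N}$. Then $n_0\in[B;\Theta(B)]$ and $C_{l+1}=\Gamma(n_0)^4$.

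Let $n\in[n_0;\Gamma(n_0)]$, and let $x$ be $n$-regular with word $W$. By \eqref{eq:length}, its orbit has length at most $L$. Moreover,
\[
 |W|\le L\sqrt n\le\Gamma(n_0)\quad\text{and}\quad D_W(x)\le(L/\sqrt n)^{1/2}\le C^{-5\cdot2^N}.
\]
Fix $i$, and let $V$ be the prefix of $W$ before the first occurrence of $i$. Then
\[
 |\langle\varphi_i,Vx\rangle|\le2BD_W(x)\le1/B.
\]
Lemma \ref{lem:cut} applies to the orbit of $x$ under $V$ with $\omega:=C^{-4}$. Consider one of its segments, from $y$ to $y'$, with index set $I$, with $r$ steps and with cost $\gamma$. Split $\varphi_i$ into three parts by means of $P_I(C)$ and $P_I(C_{l+1})$. Lemma \ref{lem:basic}(iii) and (v) give
\[
 |\langle\varphi_i,y-y'\rangle|\le2BC\sqrt N\,\gamma+\frac{\|y-y'\|}{B^2}+\frac{2Br}{\Gamma(n_0)^2}.
\]
Summing over the segments, we obtain
\[
 |\langle\varphi_i,x-Vx\rangle|\le\frac{2B\sqrt N}{C^3}+\frac L{B^2}+\frac{2B}{\Gamma(n_0)}\le\frac3B.
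\]
Hence $|\langle f,x\rangle|\le4N/B\le1/\kappa$, and Proposition \ref{prop:reduction} applies.
\end{proof}

This rate has two nested iterations whatever the value of $N$, so it is primitive recursive. This proves (i)$\Rightarrow$(ii) in Theorem \ref{thm:threshold}. The implication (ii)$\Rightarrow$(iii) is trivial.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:phases}]
Take $\Gamma(n):=4n$. For any window bound $\Theta$ from $B_*$ on that is valid for all instances in question, Proposition \ref{prop:reduction} gives
\[
 R_\theta(N,k)\le\widehat\Theta^{(J)}(\max\{k,\kappa,B_*\}),
\]
where $\kappa$ and $J$ depend only on $\eps$ and $\tau$.

(i) We have $m(n)\le4n^\theta$ for $n\ge1$. Let $\|f\|\le2$ and $P(B)f=0$, and let $x$ be $n$-regular. Lemma \ref{lem:basic}(ii), (iii) and \eqref{eq:length} give $|\langle f,x\rangle|\le8\kappa N^2Bn^{\theta-1/2}$. So $\Theta(B):=(8\kappa^2N^2B)^{\lceil2/(1-2\theta)\rceil}$ is a window bound from $1$ on. It is a polynomial in $N$ and $B$.

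(ii) Use the window bound from Theorem \ref{thm:critical} with $K=2$. For $C\ge B\ge B_*$ we have $\psi(C)\le C^{2^{N+7}}$ and $N+7\le B$. Thus $\Theta(B)\le B^{2^{B^8}}$, which is bounded by a fixed iterate of $F_2$.

(iii) Use the window bound from Theorem \ref{thm:general} with a polynomial $\chi$. For $j\ge2$, say that a function has level $j$ if, on arguments $\ge2$, it is bounded by a fixed iterate of $F_j$. The functions of level $j$ include the polynomials and are closed under composition. Now $\psi_1$ is a polynomial, so $\Psi_1(b,b)$ is at most doubly exponential in a polynomial of $b$. Hence $\psi_2$ has level $2$. If $\psi_j$ has level $j$, then $\Psi_j(b,b)\le F_j^{(Cb^2)}(b)\le F_{j+1}(Cb^2)$ for some $C$, so $\psi_{j+1}$ has level $j+1$. Finally, $\Psi_{\lceil N/2\rceil}(4\kappa,\cdot)$ is a fixed iterate of $\psi_{\lceil N/2\rceil}$. So $\Theta$ and $\widehat\Theta^{(J)}$ have level $\lceil N/2\rceil$.
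\end{proof}

\section{Lower Bounds}\label{sec:lower}

We construct mappings that carry a vector close to $u_0$ to its negative and back, on a great many time scales. The difficulty is that a rotation which is slow enough at one time scale destroys the vectors it acts on at much later ones. The following definition keeps the time scales from interfering. Complex spaces will eventually be regarded as real spaces, with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

\begin{definition}
A \emph{scheme} with $n$ letters on a finite-dimensional complex Hilbert space $X$ consists of finitely many \emph{stages}. Each stage $s$ has unitaries $U_{1,s},\ldots,U_{n,s}$ and a closed \emph{path} of unit vectors $\xi_0,\xi_1,\ldots,\xi_{\ell_s}=\xi_0$, where $\xi_j=U_{a_j,s}\xi_{j-1}$ and every letter occurs among the $a_j$. Put
\[
 \cR_{a,s}:=\ran(U_{a,s}-\Id),\qquad\cM_{a,s}:=\cR_{a,s}+\operatorname{span}\{\xi_{j-1}:a_j=a\}.
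\]
We require that
\begin{equation}\label{eq:scheme}
 \cR_{a,s}\perp\cM_{a,s'}\quad\text{for every letter $a$ and all stages }s\ne s'.
\end{equation}
\end{definition}

Write $U_{a,s}=\exp(\im Q_{a,s})$, where $Q_{a,s}$ is self-adjoint with spectrum in $(-\pi,\pi]$. Then $\ran Q_{a,s}=\cR_{a,s}$, so $\cM_{a,s}$ is invariant under $Q_{a,s}$.

The next lemma is the main step. With two more letters, every stage can be replaced by any prescribed number of stages.

\begin{lemma}\label{lem:split}
Suppose we are given a scheme with $n$ letters on $X$, a positive integer $L_s$ for each stage $s$, and an integer $h\ge1$. Put $c:=(1-1/(10h))^{1/2}$. Then there is a scheme with $n+2$ letters on a space $X\oplus Y$, with stages $(s,r)$ for $1\le r\le L_s$, such that for each $(s,r)$:
\begin{enumerate}[label=(\roman*)]
 \item The path has $32(n+2)hL_s\ell_s$ steps.
 \item There is a linear isometry $E:X\to X\oplus Y$ with first component $c\,\Id$ such that the path starts at $E\xi_0$ and visits every $E\xi_j$, where $(\xi_j)$ is the path of stage $s$.
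 \item The first step has letter $n+2$. The unitary of this letter fixes $X$ pointwise, and its $(n+1)$-st power is the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta:=(10h)^{-1/2}$, so that $c^2+\delta^2=1$. Fix a stage $s$ and omit it from the notation. Put $k:=32hL$, and for $1\le a\le n$ put
\[
 V_a:=\exp(\im Q_a/k),\qquad K_a:=c^2\delta^{-2}(V_a^*-\Id).
\]
Then $L\|K_a\|\le10hL\pi/k<1$.

\emph{Auxiliary copies of $X$.} For each $a$, consider the self-adjoint block operator on $X^{2L}$ with blocks indexed by pairs $(e,r)\in\{0,1\}\times[1;L]$, defined as follows. Its diagonal blocks are $\Id$. For $r\ne r'$, the block in row $(0,r')$ and column $(1,r)$ is $K_a$, and the transposed block is $K_a^*$. All other blocks vanish. The off-diagonal part has norm at most $L\|K_a\|$, so the operator is positive. The block columns of its square root are isometries $C^e_{a,r}:X\to X^{2L}$ with
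\[
 (C^e_{a,r'})^*C^e_{a,r}=0,\qquad(C^0_{a,r'})^*C^1_{a,r}=K_a\qquad(r\ne r').
\]
We place the target spaces for different $a$ in mutually orthogonal position. For each $r$ we add one more orthogonal copy of $X$, with embedding $C^0_{0,r}=C^1_{0,r}$. Let $Y_s$ be the sum of all these spaces, and let $Y:=\bigoplus_sY_s$. For $0\le a\le n$ define isometries $X\to X\oplus Y$ by
\[
 E^e_{a,r}x:=(cx,\delta C^e_{a,r}x).
\]
For $a\ge1$ and $r\ne r'$ we have $(E^e_{a,r'})^*E^e_{a,r}=c^2\Id$ and $(E^0_{a,r'})^*E^1_{a,r}=c^2V_a^*$. Taking adjoints also gives $(E^1_{a,r'})^*E^0_{a,r}=c^2V_a$. Consequently,
\begin{equation}\label{eq:cancel}
 (E^e_{a,r'})^*\big(E^1_{a,r}V_a-E^0_{a,r}\big)=0\qquad(e=0,1,\ r\ne r').
\end{equation}

\emph{The old letters.} For $1\le a\le n$, the unitary of letter $a$ at stage $(s,r)$ is to map $E^0_{a,r}x$ to $E^1_{a,r}V_ax$ for all $x\in\cM_{a,s}$, and to be the identity on the orthogonal complement of
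\[
 \cR:=(E^1_{a,r}V_a-E^0_{a,r})\cM_{a,s}.
\]
Such a unitary exists. Indeed, the two vectors have the same norm and the same component in $\cR^\perp$. So sending the $\cR$-component of the first to that of the second is a well-defined linear isometry between subspaces of $\cR$, and it extends to a unitary of $\cR$.

\emph{The new letters.} At stage $(s,r)$, letter $n+2$ maps $C^0_{a,r}x$ to $C^0_{a+1,r}x$, with $a$ taken modulo $n+1$. It is the identity on the orthogonal complement of $Z^0_{s,r}:=\bigoplus_{a=0}^n\ran C^0_{a,r}$. Letter $n+1$ and the space $Z^1_{s,r}$ are defined in the same way from the $C^1_{a,r}$.

\emph{The path.} Let $E:=E^0_{0,r}=E^1_{0,r}$ and $x\in\cM_{a,s}$. Apply letter $n+2$ exactly $a$ times, then letter $a$ once, and then letter $n+1$ exactly $n+1-a$ times. These $n+2$ steps lead through
\[
 Ex\longmapsto E^0_{a,r}x\longmapsto E^1_{a,r}V_ax\longmapsto EV_ax.
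\]
Since $V_ax\in\cM_{a,s}$, we can repeat this $k$ times and arrive at $EU_{a,s}x$. Doing so for each step of the old path defines the new path. Properties (i)--(iii) are immediate.

It remains to check \eqref{eq:scheme}. For a new letter, the two spaces at stage $(s,r)$ lie in $Z^e_{s,r}$ and in $X\oplus Z^e_{s,r}$, respectively. For fixed $e$, the spaces $Z^e_{s,r}$ are orthogonal to each other and to $X$, so \eqref{eq:scheme} holds. For an old letter $a$ we have
\begin{align*}
 \cR_{a,(s,r)}&=(E^1_{a,r}V_a-E^0_{a,r})\cM_{a,s}\subseteq\cR_{a,s}\oplus Y_s,\\
 \cM_{a,(s,r)}&\subseteq E^0_{a,r}\cM_{a,s}+E^1_{a,r}\cM_{a,s}\subseteq\cM_{a,s}\oplus Y_s.
\end{align*}
For two stages with different $s$, the claim follows from \eqref{eq:scheme} for the old scheme. For two stages with the same $s$, it follows from \eqref{eq:cancel}.
\end{proof}

A \emph{tree of height $h$} is a finite rooted ordered tree in which all leaves have depth $h$. We number the leaves consecutively from left to right. For a leaf $s$, let $\Pi_s$ be the product of the numbers of children of its $h$ ancestors.

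\begin{lemma}\label{lem:tree}
For every tree of height $h\ge1$ there are a scheme with $2h+1$ letters, whose stages are the leaves, and a unit vector $z$, such that at each stage $s$:
\begin{enumerate}[label=(\roman*)]
 \item $\ell_s\le2(10h)^{2h}\Pi_s$;
 \item the path visits $-\xi_0$, and $\langle z,\xi_0\rangle=(1-1/(10h))^{h/2}\ge0.9$;
 \item $\xi_0\in\cM_{2h+1,s}$, $\ U_{2h+1,s}z=z$ and $U_{2h+1,s}^{2h}=\Id$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $X=\mathbb C$, $z=1$, one stage, the single unitary $-\Id$ and the path $1,-1,1$. Apply Lemma \ref{lem:split} once for each level of the tree, always with the same $h$. At each application $32(n+2)h\le(10h)^2$.
\end{proof}

Given a scheme and positive integers $q_s$, we define
\begin{equation}\label{eq:T}
 T_a:=\frac12\Big(\Id+\exp\Big(2\im\sum_sQ_{a,s}/q_s\Big)\Big).
\end{equation}
These mappings are linear and firmly nonexpansive. By \eqref{eq:scheme}, the space $\cM_{a,s}$ reduces $T_a$, and $T_a$ acts on it as $\cos(Q_{a,s}/q_s)\exp(\im Q_{a,s}/q_s)$. A \emph{small step} with letter $a$ at stage $s$ leads from a unit vector $x\in\cM_{a,s}$ to $x':=\exp(\im Q_{a,s}/q_s)x$. It satisfies
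\begin{equation}\label{eq:small}
 \|T_a^*x'-x\|=\|\cos(Q_{a,s}/q_s)x-x\|\le5/q_s^2.
\end{equation}
Each step of the path consists of $q_s$ small steps.

Two more lemmas connect such paths with the iteration. The first builds the control. The second describes how the iterates respond to it.

\begin{lemma}\label{lem:control}
Let finitely many integers satisfy $t_{s+1}\ge2t_s$ and $t_s+N\le b_s<b_s'\le2t_s$. Suppose that on $[b_s+1;b_s']$ the control consists of repetitions of a complete word with $w_s$ steps, where $2w_s+N\le Nm(t_s)$, and that $i_n\equiv n\pmod N$ at all other times. Then the control has delay $m$.
\end{lemma}

\begin{proof}
If $[n+1;n+N]$ meets none of the intervals $[b_s+1;b_s']$, it contains all indices. Otherwise $b_s-N<n<b_s'$ for some $s$, so $Nm(n)\ge2w_s+N$. The next $2w_s+N$ steps contain a whole repetition of the word or the $N$ cyclic steps after $b_s'$.
\end{proof}

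\begin{lemma}\label{lem:test}
Consider a Halpern instance with $u_0=z$. Let $t\le b<b'\le2t$, and let $x_b,\ldots,x_{b'}$ satisfy $\|T_{i_n}^*x_n-x_{n-1}\|\le1/(200t)$ for $b<n\le b'$. Then, for $b\le n\le b'$,
\[
 \Big|(n+1)\langle u_n,x_n\rangle-(b+1)\langle u_b,x_b\rangle-\sum_{l=b+1}^n\langle z,x_l\rangle\Big|\le\frac t{100}.
\]
\end{lemma}

\begin{proof}
Since $(l+1)u_l=l\,T_{i_l}u_{l-1}+z$, we have
\[
 (l+1)\langle u_l,x_l\rangle-l\langle u_{l-1},x_{l-1}\rangle-\langle z,x_l\rangle=l\langle u_{l-1},T_{i_l}^*x_l-x_{l-1}\rangle.
\]
The right side is at most $1/100$ in absolute value. Sum over the at most $t$ values of $l$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $h\ge1$, $N\in\{2h+1,2h+2\}$ and $C_N:=8000N(10h)^{2h}$. Suppose that positive integers $t_s$ are assigned to the leaves of a tree of height $h$ such that
\[
 t_{s+1}\ge2t_s\quad\text{and}\quad\min\{m(t_s),t_s\}\ge C_N\Pi_s\sqrt{t_s}.
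\]
Then there is a Halpern instance with $N$ mappings and delay $m$ in which none of the intervals $[t_s;2t_s]$ is $\frac1{10}$-stable.
\end{theorem}

\begin{proof}
Take the scheme and the vector $z$ from Lemma \ref{lem:tree}, and put $u_0:=z$. Define $T_1,\ldots,T_{2h+1}$ by \eqref{eq:T} with $q_s:=\lceil32\sqrt{t_s}\rceil$. If $N$ is even, put $T_N:=T_{N-1}$.

Fix $s$ and omit it from the notation. A \emph{round} consists of the $\ell q$ small steps of the path, followed by $18h\ell q$ small steps with letter $2h+1$. If $N$ is even, one of the latter is given the index $N$. By Lemma \ref{lem:tree}(iii), a round leads from $\xi_0$ back to $\xi_0$, and the inner product with $z$ is constant on its second part. So the average of $\langle z,x\rangle$ over a round is at least
\[
 \frac{0.9\cdot18h-1}{18h+1}\ge0.8.
\]
A round has $w=(18h+1)\ell q\le297N\ell\sqrt t$ steps. The hypothesis gives $\min\{m(t),t\}\ge4000N\ell\sqrt t$, so $2w+N\le Nm(t)$ and $w+N\le t/10$.

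Starting after time $b:=t+N$, let the control run through as many rounds as fit until time $2t$, and let the last one end at $b'$. Then $b'-b\ge0.9t$. Do this for every $s$, and use the cyclic control at all other times. By Lemma \ref{lem:control}, the control has delay $m$.

Let $x_b,\ldots,x_{b'}$ be the points visited by the rounds at stage $s$. By \eqref{eq:small}, Lemma \ref{lem:test} applies to them. Suppose that $[t;2t]$ is $\frac1{10}$-stable, and put $\alpha:=\langle u_b,\xi_0\rangle$. The lemma with $n=b'$ gives
\[
 (b'+1)(\alpha+0.1)-(b+1)\alpha\ge0.8(b'-b)-0.01t.
\]
Hence $\alpha\ge0.8-0.22t/(b'-b)>1/2$. Now choose $n\le b+w$ with $x_n=-\xi_0$. Stability gives $\langle u_n,x_n\rangle\le0.1-\alpha<0$. But the lemma gives
\[
 (n+1)\langle u_n,x_n\rangle\ge(b+1)\alpha-w-0.01t>0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of (iii)$\Rightarrow$(i) in Theorem \ref{thm:threshold}]
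Suppose that $m(n)/\sqrt n$ is unbounded and that $\Phi$ is a rate as in (iii), primitive recursive relative to $f_0$. Choose a strictly increasing $\phi:\NN\to\NN$ with $\phi(n)\ge f_0(n)+2n+2$ such that, for every $n$, some positive integer $t$ satisfies
\[
 n\le t,\qquad2t\le\phi(n),\qquad\min\{m(t),t\}\ge2^n\sqrt t.
\]
Put $\phi_0:=\phi$, $\phi_{j+1}(x):=\phi_j^{(x)}(x)$ and $g_k(n):=\phi(\phi(n+k))$.

Every function that is primitive recursive in $\phi$ and $f_0$ is bounded by some $\phi_j$, evaluated at the maximum of $2$ and its arguments. This is the usual majorization argument: a composition raises $j$ by at most one, and a primitive recursion by at most two. So there is a $j$ with
\begin{equation}\label{eq:maj}
 \phi\big(\Phi(\tfrac1{10},g_k,N)\big)\le\phi_j(k)\quad\text{for all }k\ge N\ge2.
\end{equation}

Let $h:=j+1$, $N:=2h+1$ and $n_s:=\phi^{(s)}(k)$. Choose $t_s$ as above for $n=n_s$. Build a tree of height $h$ from left to right, with leaves $0,\ldots,\sigma-1$, by giving $n_s$ children to each inner node whose first leaf is $s$. By induction on $l$, if a subtree of height $l$ has the leaves $s,\ldots,s'-1$, then $n_{s'}=\phi_l(n_s)$. In particular $n_\sigma=\phi_h(k)$. Moreover $\Pi_s\le n_s^h$, so $C_N\Pi_s\le2^{n_s}$ for all $s$ if $k$ is large. Thus Theorem \ref{thm:lower} applies.

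Let $n\le n_{\sigma-1}$, and let $s$ be least with $n_s\ge n$. Then $n_s\le\phi(n+k)$, so $[n;n+g_k(n)]$ contains $[t_s;2t_s]$ and is not $\frac1{10}$-stable. Hence $\Phi(\frac1{10},g_k,N)>n_{\sigma-1}$. The left side of \eqref{eq:maj} is therefore at least $\phi_{j+1}(k)>\phi_j(k)$, a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:phases}(iii)]
Let $h:=\lceil N/2\rceil-1$ and $\gamma:=(2\theta-1)/(4h)$. Put
\[
 s_0:=\lceil\log_2k\rceil,\qquad t_s:=2^s,\qquad L(s):=\lfloor2^{\gamma s}\rfloor,\qquad r(s):=\lfloor2^{\gamma s/2}\rfloor.
\]
Build a tree of height $h$ with leaves $s_0,\ldots,\sigma-1$ by giving $L(s)$ children to each inner node whose first leaf is $s$. Then $\Pi_s\le t_s^{(2\theta-1)/4}$, so Theorem \ref{thm:lower} applies for large $k$. Every interval $[n;4n]$ with $k\le n\le2^{\sigma-1}$ contains one of the intervals $[t_s;2t_s]$. Hence $R_\theta(N,k)>2^{\sigma-1}\ge r(\sigma)$.

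We claim that $r(s')\ge F_{l+1}(r(s))$ whenever a subtree of height $l\ge1$ has the leaves $s,\ldots,s'-1$. For large $k$ we have $\gamma L(s)/2\ge r(s)$ for all $s\ge s_0$. For $l=1$ this gives $r(s')=r(s+L(s))\ge r(s)2^{r(s)}$, as claimed. The induction step follows because the root of the subtree has $L(s)\ge r(s)$ children. Thus $r(\sigma)\ge F_{h+1}(r(s_0))\ge F_{\lceil N/2\rceil}(\lfloor k^{\gamma/2}\rfloor)$.
\end{proof}

At $\theta=1/2$ there is no time to move a unit vector along a long path within one round. There is, however, time to move a short vector, and this is enough to rule out polynomial bounds.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:phases}(ii)]
Let $k$ be large, $L:=\lceil k^{1/5}\rceil$ and $s_0:=\lceil\log_2k\rceil$. Apply Lemma \ref{lem:tree} to the tree of height $1$ with leaves $s_0,\ldots,s_0+L-1$. Call its space $X$ and its unit vector $z_0$. By Lemma \ref{lem:split}(i), every path has $\ell=192L$ steps. It starts at a point $\xi_0$ with $\langle z_0,\xi_0\rangle=c:=\sqrt{0.9}$. Put
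\[
 t_s:=2^s,\qquad q_s:=\lfloor\sqrt{t_s}/\ell\rfloor,\qquad\beta:=1/(4000\ell^2).
\]
Let $H:=\RR\oplus X$ and $u_0:=z:=(1,0)$. Let $T_1,T_2,T_3$ be the identity on $\RR$ and be given by \eqref{eq:T} on $X$. Let $T_4$ and $T_5$ be the orthogonal projections onto the hyperplanes with normals $\nu_4:=(-\beta c,z_0)$ and $\nu_5:=(\beta c,z_0)$.

Fix a stage and omit it from the notation. A round visits the points $(1,\beta\xi)$, where $\xi$ runs through the small steps of the path. We insert one step with $T_4$ at $\xi=\xi_0$ and one with $T_5$ at $\xi=-\xi_0$. Both fix the current point. A round has $w\le\sqrt t+2$ steps. Starting after $b:=3t/2$, the control runs through as many rounds as fit until $2t$, ending at $b'\ge b+0.45t$. At all other times it is cyclic. By Lemma \ref{lem:control}, it has delay $\lceil\sqrt{n+1}\rceil$.

Suppose that $[t;2t]$ is $\frac1{10}$-stable. Since $5\beta/q^2\le1/(200t)$, Lemma \ref{lem:test} applies to the points $x_n$ of the rounds. They satisfy $\langle z,x_n\rangle=1$ and $\|x_n-z\|=\beta$. As in the proof of Theorem \ref{thm:lower}, we obtain $\langle u_b,x_b\rangle\ge1-0.22/0.45>0.51$. Hence $\langle u_n,z\rangle\ge0.4$ for all $n\in[t;2t]$.

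In the cyclic part $[t+1;b]$ there are at least $t/11$ times $n$ with $i_n=4$ and $i_{n+1}=5$. For such an $n$, the point $y:=T_4u_{n-1}$ is within $2/t$ of $u_n$, and
\[
 \langle y,\nu_5\rangle=\langle y,\nu_5-\nu_4\rangle=2\beta c\langle y,z\rangle\ge0.7\beta.
\]
As $t\ge k$ and $\beta$ is of order $k^{-2/5}$, it follows that $\|u_n-T_5u_n\|\ge\beta/2$. Therefore
\[
 \frac{t\beta^2}{44}\le\sum_{n=t}^{2t-1}\|u_n-T_{i_{n+1}}u_n\|^2\le\sum_{n=t}^{2t-1}\Big(\|u_n\|^2-\|u_{n+1}\|^2+\frac4t\Big)\le5.
\]
This is false for large $k$. So none of the intervals $[t_s;2t_s]$ is $\frac1{10}$-stable, and $R_{1/2}(5,k)>2^{s_0+L-1}\ge2^{k^{1/5}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phases}(iv)]
Take $H=\RR$, $u_0=1$, $\G\equiv1$, $T_1=\Id$ and $T_2=0$. Use $T_2$ exactly at the times $2^j$, $j\ge1$. This control has delay $n+1$. We get $u_{2^j}=1/(2^j+1)$ and $u_{2^{j+1}-1}=1/2$, so no interval $[n;4n]$ with $n\ge2$ is $\frac1{10}$-stable.
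\end{proof}

\begin{remark}
The last example also shows that $o(n)$ cannot be replaced by $O(n)$ in Theorem \ref{thm:general}. Every finite-dimensional unitary is a product of two reflections in real subspaces, so the mappings \eqref{eq:T} are Douglas--Rachford operators of pairs of subspaces. Theorem \ref{thm:threshold} therefore remains true for this smaller class. Our upper bounds also cover families of orthogonal projections, but we do not determine the threshold for that class. Note finally that the dimension of our examples, although finite, grows with the number of stages.
\end{remark}

\end{document}
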